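# Private Generation of Many Points: the Minimax Cost of Quantiles at Hidden Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Lalanne, Garivier and Gribonval studied the private estimation of $m$ quantiles in sup-norm, with data generation as the motivating application. This work determines how far their guarantees can be improved for that application. We keep their class of densities and their loss, but the orders of the quantiles are uniform random variables that are never disclosed. We obtain the minimax error under $\epsilon$-differential privacy, up to constants, for every $m$. With $n$ observations, generating $(n\epsilon)^{0.99}$ points costs $\Theta(1/(n\epsilon))$, as little as generating one. For constant $\epsilon$, generating $n$ points costs $\Theta(\ln n/n)$, which is below the $\ln^2 n/n$ given by worst-case optimal private CDF estimators. A squared logarithm becomes necessary only beyond $n\epsilon$ points. In contrast, drawing $m\le n$ points independently from any estimated quantile function costs $\Omega(\sqrt m/n)$.

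## 1 Introduction

A curator who cannot publish sensitive records may publish artificial ones instead. Differential privacy (Dwork et al., 2006) limits what they reveal about any individual. The statistical question is how closely they can then resemble a real sample.

Fix $0<a<1<b$, and let $\mathcal P$ be the set of densities $\pi$ on $[0,1]$ with $a\le\pi\le b$. Write $F_\pi$ for the cumulative distribution function (CDF) of $\pi$. Given $X=(X_1,\dots,X_n)\sim\pi^{\otimes n}$ and orders $p_1,\dots,p_m$, Lalanne et al. (2023) bound the loss $\max_j|q_j-F_\pi^{-1}(p_j)|$ of several private estimators $q$. Their motivation is inverse transform sampling: quantiles at i.i.d. uniform orders form a sample from $\pi$.

The user of generated data never needs to know these orders. We therefore call *generator* any randomized map $A:[0,1]^n\to[0,1]^m$, and measure its output $Y=A(X)$ by
$$
\operatorname{err}(A,\pi):=\inf\ \mathbb E\max_{j\le m}\big|Y_j-F_\pi^{-1}(U_j)\big| .
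$$
The infimum is over all couplings of $Y$ with i.i.d. uniform variables $U_1,\dots,U_m$. Equivalently, $\operatorname{err}(A,\pi)$ is how far the generated points must move, in sup-norm, to become an exact sample from $\pi^{\otimes m}$.

As usual in private sampling, the law of $Y$ includes the randomness of $X$. Any statistic that is 1-Lipschitz in sup-norm, such as a trimmed mean or the vector of all empirical quantiles, then has the correct sampling distribution up to this error. We study
$$
R(n,m,\epsilon):=\inf_{A\ \epsilon\text{-DP}}\ \sup_{\pi\in\mathcal P}\operatorname{err}(A,\pi).
$$

Throughout, $N:=n\epsilon$. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $a$ and $b$.

### 1.1 Related work

For orders away from $0$ and $1$, Theorem 3.5 of Lalanne et al. (2023) shows that the RecExp algorithm of Kaplan et al. (2022) has error of order at most
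$$
\sqrt{\frac{\ln (2m)}{n}}+\frac{\ln^2(2m)\ln(nm)}{N}.
$$
For large $m$, they recommend inverting a private histogram. Imola et al. (2025) reduce the rank error for well-separated orders to $O((\ln\psi+\ln^2m)/\epsilon)$, where $\psi$ is the domain size.

Tree mechanisms (Dwork et al., 2010; Chan et al., 2011) release the empirical CDF on a grid of size $N$ with error $O(\ln^2N/N)$. Inverting this CDF gives $R\lesssim\ln^2N/N$ for $m\le n$. This is the best earlier bound we know when $m$ is polynomial in $N$. Bairaktari et al. (2026) and Harrison and Leeman (2026) proved that the squared logarithm is optimal for prefix sums, so no better worst-case CDF estimator is available.

Private sampling was introduced by Raskhodnikova et al. (2021), and extended to many outputs by Cheu and Nayak (2024). See Zare Moayedi et al. (2026) for the Gaussian case. Accuracy in this literature is measured in total variation, which no private generator can make small on $\mathcal P$ (Appendix H). The case $m>n$ is a transport version of sample amplification (Axelrod et al., 2020; 2024). In parametric models, Awan and Cai (2020) observed that sampling from a fitted model is inefficient, and proposed a correction.

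### 1.2 Contributions

Our main result (Theorem 4.5) states that, for all $m\ge1$, $\epsilon\le1$ and $N\ge2$,
$$
R(n,m,\epsilon)\asymp\Big(\frac1{\sqrt n}-\frac1{\sqrt m}\Big)_+ +\frac1N\left(\frac{\ln N}{\ln(e+N/m)}+\ln_+^2\min\Big\{\frac mN,N\Big\}\right). \tag{1}
$$
Here $\ln_+=\max(\ln,0)$. The formula contains the following regimes.

| Number of generated points | Minimax error |
|---|---|
| $m\le N^{1-\delta}$, with $\delta>0$ fixed | $1/N$ |
| $N^{1-\delta}\le m\le N$ | $\ln N/(N\ln(e+N/m))$ |
| $N\le m\le\min\{n,Ne^{\sqrt{\ln N}}\}$ | $\ln N/N$ |
| $Ne^{\sqrt{\ln N}}\le m\le n$ | $(\ln^2\min\{m/N,N\})/N$ |
| $m\ge2n$ | $1/\sqrt n+\ln^2N/N$ |

Section 3 constructs two generators that together attain (1). They improve on the tree bound by a factor of up to $\ln^2N$.

Section 4 proves the three matching lower bounds. The term $\ln N/\ln(e+N/m)$ needs a new argument: a real sample contains clusters that occur only where the density is high, and a private generator cannot place all of its clusters correctly. We also show that i.i.d. sampling from an estimate, such as a histogram, is polynomially suboptimal.

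## 2 Background

Statements labelled *Fact* are quoted from the literature.

### 2.1 Differential privacy

An algorithm $A$ is $\epsilon$-DP if $\mathbb P(A(x)\in S)\le e^\epsilon\,\mathbb P(A(x')\in S)$ for all events $S$ and all datasets $x,x'$ that differ in one entry. Privacy budgets add under adaptive composition.

**Fact 2.1 (Subsampling; Balle et al., 2018).** Running an $\epsilon'$-DP algorithm on $n'\le n$ entries drawn uniformly without replacement is $\ln(1+\frac{n'}n(e^{\epsilon'}-1))$-DP.

Hence $R(n,m,\epsilon)\le R(n',m,\epsilon')$ whenever $n'\le n$ and $n'(e^{\epsilon'}-1)\le N$. Moreover, $R$ is nondecreasing in $m$, since output points can be discarded.

**Fact 2.2 (Prefix sums; Harrison and Leeman, 2026, Theorem 1; see also Bairaktari et al., 2026).** There are universal $c,T_0>0$ such that, for $T\ge T_0$, every $1$-DP algorithm $M:\{0,1\}^T\to\mathbb R^T$ satisfies
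$$
\max_x\ \mathbb E\max_{i\le T}\Big|M(x)_i-\sum_{j\le i}x_j\Big|\ge c\ln^2T .
$$

We also use a variant of a lemma of Karwa and Vadhan (2018).

**Lemma 2.3 (Change of distribution).** If $A$ is $\epsilon$-DP with $\epsilon\le1$, and $\mathrm{TV}(\pi,\pi')=\tau$, then $\mathbb P_\pi(Y\in S)\le e^{2N\tau}\,\mathbb P_{\pi'}(Y\in S)$ for every event $S$.

*Proof.* Change the laws of the $X_i$ one at a time. The function $u(x)=\mathbb P(Y\in S\mid X_i=x)$ satisfies $\sup u\le e^\epsilon\inf u$. Thus $\int u\pi-\int u\pi'\le\tau(\sup u-\inf u)\le2\epsilon\tau\int u\pi'$. ∎

### 2.2 Couplings

For random vectors $V,V'$, let $W(V,V')$ be the infimum of $\mathbb E\|V-V'\|_\infty$ over couplings of their laws. The infimum is attained, and $W$ satisfies the triangle inequality. We have $\operatorname{err}(A,\pi)=W(Y,X')$, where $X'\sim\pi^{\otimes m}$.

**Fact 2.4 (Strong approximation; Komlós et al., 1975).** Let $F_n$ be the empirical CDF of $n\ge2$ i.i.d. draws from a continuous CDF $F$. It can be coupled with a Brownian bridge $\mathbb B$ so that
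$$
\mathbb E\big\|F_n-F-n^{-1/2}\,\mathbb B\circ F\big\|_\infty\le C\,\frac{\ln n}n ,
$$
where $C$ is universal.

## 3 Statistical utility of two generators

### 3.1 How to use the randomness of the sample

Set $\alpha:=a/(2b)$ and $\beta:=2b/a$. Call a density on $[0,1]$ *regular* if its values lie in $[2\alpha,\beta/2]$. Every $\pi\in\mathcal P$ is regular. So is its conditional density on any interval, once that interval is rescaled to $[0,1]$.

The first lemma converts masses into lengths. It replaces the control of the minimal gap used by Lalanne et al. (2023).

**Lemma 3.1 (Masses and lengths).** Let $\mu$ be the empirical measure of $g$ i.i.d. draws from a regular density. For $t\in[0,1]$, let
$$
D(t):=\sup_I\ \max\{\mu(I)-\beta|I|,\ \alpha|I|-\mu(I)\},
$$
where $I$ ranges over the subintervals of $[0,1]$ that have $t$ as an endpoint. Then $\mathbb Ee^{gD(t)}\le C$. Consequently, $\mathbb E\max_{i\le r}D(t_i)\le\ln(Cr)/g$ for any fixed $t_1,\dots,t_r$.

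The proof is in Appendix A.

A draw from a density that is confined to a fixed band is automatically private (Husain et al., 2020). The next lemma shows that this constraint costs a bias of only $1/g$, although the estimation error is of order $1/\sqrt g$.

**Lemma 3.2 (Generation of one point).** One can associate with any $g$ points of $[0,1]$ a CDF $\hat F$ on $[0,1]$ whose density lies in $[\alpha,\beta]$, with the following property. Suppose that the points are i.i.d. from a regular density $f$, and that $Y$ is then drawn from $\hat F$. There is a deterministic map $\Theta_f$ such that $\Theta_f(Y)\sim f$ and $\sup_y|\Theta_f(y)-y|\le C/g$.

The proof is in Appendix B.

Finally, noise that is small relative to the sampling fluctuations has only a second-order effect on the law.

**Lemma 3.3 (Masking).** Let $\Gamma$ and $Z$ be independent Gaussian vectors with covariances $\Sigma\succ0$ and $\Sigma'\preceq\kappa^2\Sigma$, with $Z$ centered. Then $W(\Gamma+Z,\Gamma)\le\frac\kappa2\,\mathbb E\|Z\|_\infty$.

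The proof is in Appendix C.

### 3.2 Few points: SparseGen

Suppose that $m\le\lambda_0n$, for a small constant $\lambda_0$. Set
$$
\ell=\ln\frac nm,\qquad k=\Big\lceil\frac{6\ln n}\ell\Big\rceil,\qquad g=\lceil\ell\rceil,\qquad K=\Big\lfloor\frac{an}{28\ln n}\Big\rfloor .
$$
Cut $[0,1]$ into $K$ equal bins, and let $n_B$ be the number of observations in bin $B$. SparseGen has three steps.

1. Draw $y$ from $\mathcal Y:=\{y\in\{0,\dots,k\}^K:\sum_By_B=m\}$, with probability proportional to $\prod_B\binom{\max(n_B,2k)}{y_B}$.
2. In each bin with fewer than $kg$ observations, add copies of the midpoint until there are $kg$. In every bin, draw $kg$ entries uniformly without replacement, and split them into $k$ consecutive groups of size $g$. From each of the first $y_B$ groups, generate one point of $B$ by Lemma 3.2, after rescaling.
3. Return the $m$ points in uniformly random order.

**Theorem 3.4 (Statistical utility of SparseGen).** Let $\epsilon_0:=\ln4+2\ln(\beta/\alpha)$. There is a constant $\lambda_0\in(0,e^{-2}]$ such that, for $m\le\lambda_0n$, SparseGen is $\epsilon_0$-DP and
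$$
\sup_{\pi\in\mathcal P}\operatorname{err}(\mathrm{SparseGen},\pi)\lesssim\frac{\ln n}{n\ln(n/m)} .
$$

*Sketch of proof.* Step 1 almost always agrees with the bin counts of a random subsample, and those counts are exactly multinomial. Given the counts, the output points are independent because they use disjoint groups. Each can therefore be corrected separately, by a displacement that is *surely* at most $C/(gK)$. No union bound over displacements is needed. The full proof is in Appendix D.

### 3.3 Many points: TreeGen

Suppose now that $m\ge n$, $\epsilon\le1$ and $N\ge2$. Let $T=2^J$ satisfy $N\le T<2N$. Let $S_i=\#\{j:X_j\le i/T\}$ for $0<i<T$, with $S_0=0$ and $S_T=n$.

For a dyadic interval $v$ of level $0,\dots,J-1$, let $\Lambda_v$ be the tent function of height one supported on $v$. We add noise in this basis, as do Xiao et al. (2011) and Boedihardjo et al. (2022), but we treat two ranges of levels differently. Set
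$$
J_f=\min\big\{J,\lceil10\log_2(2J/\epsilon)\rceil\big\}.
$$
The last $J_f$ levels are *fine* and the others are *coarse*. The dyadic intervals of length $h=2^{J_f}/T$ are called *blocks*.

- The coarse noise is $Z^c=\sum_{v\text{ coarse}}\xi_v\Lambda_v$, with i.i.d. Laplace coefficients of scale $\sigma=4J/\epsilon$.
- The fine noise $Z^f$ is drawn independently on each block $B$. Start from the law of $z=\sum_{v\subseteq B}\xi_v\Lambda_v$, with i.i.d. Laplace coefficients of scale $4J_f/\epsilon$. Multiply this law by $\exp(-\frac\epsilon4(\|z\|_\infty-\rho)_+)$, where $\rho=24J_f^2/\epsilon$, and normalize.

The sup-norm penalty is in the spirit of Hardt and Talwar (2010) and Steinke and Ullman (2016). TreeGen computes $\hat S_i=S_i+Z^c(i/T)+Z^f(i/T)$. It returns, in uniformly random order, the points
$$
Y_{(j)}=\min\{i/T:\ \hat S_i/n\ge j/m\},\qquad j=1,\dots,m .
$$

**Theorem 3.5 (Statistical utility of TreeGen).** TreeGen is $\epsilon$-DP, and
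$$
\sup_{\pi\in\mathcal P}\operatorname{err}(\mathrm{TreeGen},\pi)\lesssim\frac1{\sqrt n}-\frac1{\sqrt m}+\frac{\ln N+\ln^2\min\{1/\epsilon,N\}}N .
$$

*Sketch of proof.* The coarse noise is large in sup-norm, but Lemma 3.3 shows that it barely changes the law of $S$. The output is thus close to a real sample, which need not be the input sample. Only the fine noise is paid for in full. The full proof is in Appendix E.

Subsampling extends the two theorems to all parameters.

**Corollary 3.6 (Upper bound).** For all $m\ge1$, $\epsilon\le1$ and $N\ge2$, the upper bound in (1) holds.

The proof is in Appendix F.

**Statistical complexity.** There is no $1/\sqrt n$ term when $m\le n$. The fluctuations of the input serve as the fluctuations that the output is supposed to have.

**Privacy overhead.** For $m\le N$, the overhead is $1/N$ times the order of the maximal load of $m$ balls thrown into $N$ bins. For $N\le m\le n$, the scales above $m/N^2$ are essentially masked by sampling. The squared logarithm counts only the scales between $1/N$ and $m/N^2$.

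## 4 Lower bounds

### 4.1 Sampling from an estimated quantile function

Call a generator *plug-in* if it first computes a measurable function $\hat Q:[0,1]\to[0,1]$ from the data, and then evaluates it at $m$ fresh i.i.d. uniform variables.

**Proposition 4.1 (Utility of plug-in generators; lower bound).** For $n,m\ge2$, every plug-in generator $A$, private or not, satisfies
$$
\sup_{\pi\in\mathcal P}\operatorname{err}(A,\pi)\gtrsim\frac{\sqrt{\min(m,n)}}n .
$$

The proof is in Appendix G. It uses two analytic densities, so smoothness does not remove the obstruction. For $\epsilon=1$ and $m=n$, the bound is $1/\sqrt n$, whereas TreeGen achieves $\ln n/n$.

### 4.2 Arbitrary generators

**Proposition 4.2 (Cost of extra points).** For $m>n$, every generator $A$, private or not, satisfies $\sup_{\pi\in\mathcal P}\operatorname{err}(A,\pi)\gtrsim n^{-1/2}-m^{-1/2}$.

The proof, also in Appendix G, adapts the comparison of Bayes risks of Axelrod et al. (2024).

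**Theorem 4.3 (Cost of clusters).** For $\epsilon\le1$ and $N\ge2$,
$$
R(n,m,\epsilon)\gtrsim\frac{\ln N}{N\ln(e+N/m)} .
$$

*Sketch of proof.* Let $k\asymp\ln N/\ln(e+N/m)$. Cut $[0,1]$ into blocks of length about $k/N$, and make a random half of each block heavier than the other. We tune the number of retained output points so that a real sample has many clusters of $k$ points in heavy halves, and none in light halves. An accurate output then identifies many heavy halves without a single mistake. Privacy permits each identification to be very reliable, but not reliable enough for all of them to succeed together. The full proof is in Appendix H.

**Proposition 4.4 (Cost of unmasked scales).** For $\epsilon\le1$ and $N\ge2$,
$$
R(n,m,\epsilon)\gtrsim\frac{\ln_+^2\min\{m/N,N\}}N .
$$

The proof is in Appendix I. It applies Fact 2.2 in a window so short that the sampling fluctuations are $O(1/N)$.

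Corollary 3.6 and the last three statements give the main result.

**Theorem 4.5 (Minimax rate of private generation).** Equation (1) holds for all $m\ge1$, $\epsilon\in(0,1]$ and $n\ge2/\epsilon$.

**Remark 4.6 (Prescribed orders cost more).** Let $\max(2,T_0)\le m\le\sqrt N$. Estimating the quantiles of orders $j/(2m)$, $j\le m$, has expected sup-norm error $\gtrsim\ln^2m/N$. This is a direct consequence of Fact 2.2 (see Appendix I). Generating the same number of points costs only $\Theta(1/N)$.

## 5 Conclusion

Lalanne et al. (2023) asked about the minimax optimality of their techniques in the various regimes of $m$. For data generation, Theorem 4.5 gives the optimal rate in every regime. The factor $\ln^2m$, which is necessary at prescribed orders, disappears for up to $N^{1-\delta}$ generated points. Estimating the density and then sampling from it can lose a polynomial factor.

We have not optimized the constants, and SparseGen uses the bounds $a$ and $b$. Adaptation to these bounds is left open, as is the multivariate problem.

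## A Proof of Lemma 3.1

By symmetry, it suffices to treat intervals with left endpoint $t$. Let $I_j=[t,t+j/g]\cap[0,1]$. Almost surely, every such interval $I$ with $j/g\le|I|<(j+1)/g$ satisfies $\mu(I_j)\le\mu(I)\le\mu(I_{j+1})$. The contribution of these intervals to $e^{gD(t)}$ is therefore at most
$$
\sum_{0\le j\le g(1-t)}\Big(e^{g\mu(I_{j+1})-\beta j}+e^{\alpha(j+1)-g\mu(I_j)}\Big).
$$
We have $\mathbb Ee^{\pm\mathrm{Bin}(g,p)}\le\exp((e^{\pm1}-1)gp)$. By regularity, the $j$-th term has expectation at most
$$
e^{\beta}e^{-(3-e)\beta j/2}+e^{\alpha}e^{-(1-2/e)\alpha j},
$$
which is summable. The bound on the maximum follows from Jensen's inequality. ∎

## B Proof of Lemma 3.2

Let $F_g$ be the empirical CDF of the points. Define
$$
G(t)=\inf_{s\in[0,1]}\big\{F_g(s)+\max(\alpha(t-s),\beta(t-s))\big\},
$$
$$
G_-(t)=\max\{\alpha t,\,1-\beta(1-t)\},\qquad G_+(t)=\min\{\beta t,\,1-\alpha(1-t)\},
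$$
and let $\hat F=\max(G_-,\min(G_+,G))$. Having all slopes in $[\alpha,\beta]$ is preserved by infima and suprema. Also $G_\pm(0)=0$ and $G_\pm(1)=1$. Hence $\hat F$ is a CDF with density in $[\alpha,\beta]$.

The definition of $D$ gives
$$
F_g-D\le G\le F_g,\qquad G_+\ge F_g-D,\qquad G_-\le F_g+D .
$$
Thus $|\hat F-F_g|\le D$ pointwise.

Let $F$ be the CDF of $f$. The unconditional CDF of $Y$ is $H=\mathbb E\hat F$, which is continuous. Since $\mathbb EF_g=F$, Lemma 3.1 yields $|H(t)-F(t)|\le\mathbb ED(t)\le C/g$ for every $t$. Take $\Theta_f=F^{-1}\circ H$. Then $\Theta_f(Y)\sim f$, and $|\Theta_f(y)-y|\le|H(y)-F(y)|/(2\alpha)$. ∎

## C Proof of Lemma 3.3

Assume that $\Gamma$ is centered. Let $M=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, so that $0\preceq M\preceq\kappa^2I$. With $G$ standard Gaussian, realize the two laws as $\Sigma^{1/2}(I+M)^{1/2}G$ and $\Sigma^{1/2}G$.

For $x\in[0,\kappa^2]$, we have $(\sqrt{1+x}-1)^2\le\kappa^2x/4$. The difference of the two vectors thus has covariance at most $\kappa^2\Sigma'/4$. By Jensen's inequality, the expected norm of a centered Gaussian vector is nondecreasing in its covariance. ∎

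## D Proof of Theorem 3.4

Taking $\lambda_0$ small makes both $\ell$ and $n$ large. Since $2\le\ell\le\ln n$, we have $2k\le kg\le14\ln n$. Also $K\ge an/(56\ln n)$.

**Two likely events.** Each $n_B$ has mean at least $28\ln n$. By Chernoff's bound and a union bound, the event $\mathcal E_1=\{\min_Bn_B\ge kg\}$ has probability at least $1-n^{-2}$.

Given $(n_B)$, draw $y^*$ among all nonnegative integer vectors of sum $m$, with probability proportional to $\prod_B\binom{n_B}{y^*_B}$. This is the law of the bin counts of a uniform subsample of size $m$. Unconditionally, $y^*$ therefore has the law of the bin counts of a sample from $\pi^{\otimes m}$. For $\ell$ large,
$$
\mathbb P(y_B^*\ge k)\le\Big(\frac{emb}{Kk}\Big)^k\le\Big(\frac{26b}a\,\ell e^{-\ell}\Big)^k\le e^{-\ell k/2}\le n^{-3}.
$$
So $\mathcal E_2=\{y^*\in\mathcal Y\}$ has probability at least $1-n^{-2}$. In particular, $\mathcal Y$ is nonempty, and the algorithm is defined on every input.

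**Privacy.** For $r\ge2k$ and $j\le k$, the ratio $\binom{r+1}j/\binom rj$ lies in $[1,2]$. Replacing one observation thus multiplies each weight of Step 1 by a factor in $[1/2,2]$. After normalization, Step 1 is $(\ln4)$-DP.

Now fix $y$, and add one observation to a bin $B$. The $kg$-tuples drawn before and after the addition can be coupled so as to differ in at most one position:

- If $n_B<kg$, the new observation takes the place of one copy of the midpoint.
- Otherwise, with probability $kg/(n_B+1)$, it replaces a uniformly chosen entry of the tuple.

Under this coupling, at most one group changes. The conditional density of the generated points then changes by a factor of at most $\beta/\alpha$, in either direction. Averaging over the coupling preserves this bound. A replacement is a removal followed by an addition, so Step 2 is $2\ln(\beta/\alpha)$-DP. Composition gives $\epsilon_0$.

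**Utility.** On $\mathcal E_1$, the law of $y$ given $(n_B)$ is that of $y^*$ conditioned on $\mathcal Y$. Using only $(n_B)$ and independent randomness, we can thus couple them so that $y=y^*$ on $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

Condition on $((n_B),y,y^*)$. On $\mathcal E$, the groups are independent, and each group of $B$ consists of $g$ i.i.d. draws from $\pi(\cdot\mid B)$. By Lemma 3.2, moving each generated point by at most $C/(gK)$ produces independent points, with $y_B^*$ draws from $\pi(\cdot\mid B)$ for each $B$. Outside $\mathcal E$, draw such points afresh.

After the shuffle of Step 3, these points have law $\pi^{\otimes m}$. The error is therefore at most
$$
\frac C{gK}+\frac2{n^2}\lesssim\frac{\ln n}{n\ell}. \qquad ∎
$$

## E Proof of Theorem 3.5

**Privacy.** The $T-1$ tents form a basis of the functions on the grid that vanish at $0$ and $1$. The coefficient $c_v$ of such a function is half the difference between its increments on the two halves of $v$.

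Replacing an observation changes $S$ by a vector $d$ that is, up to sign, the indicator of an interval of indices. It has at most two nonzero increments, so $\sum_v|c_v|\le1$ on each level. Translating the noise by $d$ thus changes the logarithm of the coarse Laplace density by at most $\epsilon/4$. The same holds for the fine Laplace density.

On a block, the fine part of $d$ is $d$ minus its affine interpolation between the endpoints. It has sup-norm at most $1$, and vanishes on all but two blocks. The penalties therefore contribute at most $\epsilon/2$. Hence $\hat S$ is $\epsilon$-DP.

**Fine noise.** Consider one block before reweighting, and write $\sigma_f=4J_f/\epsilon$. The norm $\|z\|_\infty$ is bounded by a maximum of at most $2^{J_f}$ sums, each of $J_f$ independent variables $|\xi_v|$. Since $\mathbb Ee^{|\xi_v|/(2\sigma_f)}=2$,
$$
\mathbb E\|z\|_\infty\le2\sigma_f\ln(4^{J_f})\le\rho/2 .
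$$
By Markov's inequality, the normalizing constant is at least $1/2$. After reweighting, we thus have $\mathbb Ee^{\epsilon(\|z\|_\infty-\rho)_+/4}\le2$. Taking the maximum over at most $T$ blocks gives
$$
\mathbb E\|Z^f\|_\infty\le\rho+\frac4\epsilon\ln(2T)\lesssim\frac{\ln N+\ln^2\min\{1/\epsilon,N\}}\epsilon , \tag{2}
$$
where we used $\ln^2(2J)\lesssim J\asymp\ln N$.

**Coarse noise.** For $0<i<T$, let $\Gamma_i=nF_\pi(i/T)+\sqrt n\,\mathbb B(F_\pi(i/T))$, independently of the noise. We claim that
$$
W(\Gamma+Z^c,\Gamma)\lesssim1. \tag{3}
$$
If $J_f=J$, then $Z^c=0$. Otherwise, $nh\ge2^{J_f-1}\ge\frac12(2J/\epsilon)^{10}$.

A Laplace variable is a Gaussian scale mixture. Write $\xi_v=\sigma\sqrt{2e_v}\,G_v$, with independent standard exponential $e_v$ and standard Gaussian $G_v$. Condition on the $e_v$, and let $e^*$ be their maximum. Then $Z^c=LG$ is Gaussian, where $Lu=\sum_v\sigma\sqrt{2e_v}\,u_v\Lambda_v$.

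Let $\Sigma$ be the covariance of $\Gamma$, and let $p_i\ge a/T$ be the mass of the $i$-th grid cell. For $z=Lu$, the formula for the density of a Brownian bridge gives
$$
z^\top\Sigma^{-1}z=\sum_{i=1}^T\frac{(z_i-z_{i-1})^2}{np_i}\le\frac1{an}\int_0^1(z')^2\le\frac{8\sigma^2e^*}{anh}\|u\|_2^2 .
$$
The last step holds because the $\Lambda_v'$ are orthogonal, with $\int(\Lambda_v')^2=4/|v|\le4/h$. Therefore $LL^\top\preceq\kappa^2\Sigma$, with $\kappa^2=8\sigma^2e^*/(anh)$.

Moreover, $\|Z^c\|_\infty\le J\sigma\sqrt{2e^*}\max_v|G_v|$, while $\mathbb E\max_v|G_v|\lesssim\sqrt J$ and $\mathbb Ee^*\lesssim J$. Apply Lemma 3.3 conditionally, and average over the $e_v$:
$$
W(\Gamma+Z^c,\Gamma)\lesssim\frac{\sigma^2J^{5/2}}{\sqrt{nh}}\lesssim\frac{J^{9/2}\epsilon^{-2}}{(J/\epsilon)^5}\le1 .
$$
This proves (3).

**Comparison with a sample of size $m$.** Let $S'$ be the count vector of $X'\sim\pi^{\otimes m}$. By Fact 2.4, both $W(S+Z^c,\Gamma+Z^c)\lesssim\ln n$ and
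$$
W\Big(\frac\Gamma n,\frac{S'}m\Big)\le\Big(\frac1{\sqrt n}-\frac1{\sqrt m}\Big)\mathbb E\|\mathbb B\|_\infty+C\,\frac{\ln m}m .
$$
Since $m\ge n\ge N\ge2$, both $\ln m/m$ and $\ln n/n$ are $\lesssim\ln N/N$. Together with (2) and (3), this gives a coupling of $\hat S$ with $S'$, and hence with $X'$, under which $\delta:=\|\hat S/n-S'/m\|_\infty$ has expectation at most the bound of the theorem.

**Inversion.** Suppose that $Y_{(j)}=i/T$. Then $S'_i/m\ge j/m-\delta$ and $S'_{i-1}/m\le j/m+\delta$.

If $X'_{(j)}>i/T$, the interval $(i/T,X'_{(j)}]$ has empirical mass at most $\delta$ under $X'$. If $X'_{(j)}<(i-1)/T$, the same holds for $(X'_{(j)},(i-1)/T]$. With $D$ computed from $X'$, we obtain
$$
\max_j|Y_{(j)}-X'_{(j)}|\le\frac1T+\frac1\alpha\Big(\delta+\max_iD(i/T)\Big).
$$
By Lemma 3.1, the last maximum has expectation $\lesssim\ln N/m$. Applying the same independent uniform permutation to both sorted vectors finishes the proof. ∎

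## F Proof of Corollary 3.6

The right-hand side of (1) is always $\gtrsim1/N$, and $R\le1$. We may therefore assume that $N$ exceeds a large constant. Let $n'=\lfloor Ne^{-\epsilon_0}\rfloor\asymp N$.

- If $m\le\lambda_0n'$, apply Fact 2.1 and Theorem 3.4 with $n'$ observations. Here $\ln(n'/m)\asymp\ln(e+N/m)$.
- If $N\le m\le n$, Fact 2.1 gives $R(n,m,\epsilon)\le R(m,m,N/(2m))$. Apply Theorem 3.5.
- If $\lambda_0n'<m<N$, monotonicity and the previous case give $R(n,m,\epsilon)\le R(n,\lceil N\rceil,\epsilon)\lesssim\ln N/N$. This is the required order, because $N/m$ is bounded.
- If $m>n$, apply Theorem 3.5, and note that $1/\epsilon\le m/N$. ∎

## G Proofs of Propositions 4.1 and 4.2

From now on, $\eta:=\min\{1-a,\,b-1,\,1/2\}$, and $\gamma$ denotes the worst-case error of the generator under consideration.

Let $\theta=\eta/(2\sqrt n)$ and $\pi_\pm(x)\propto e^{\pm\theta(x-1/2)}$. Both densities have the same normalizing constant. Their values lie in $[e^{-\theta},e^\theta]\subset[1-\eta,1+\eta]$.

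Along this exponential family, the derivative of the mean is the variance, which lies in $[1/24,1/4]$. The two means are therefore $1/2\pm d$, with $\theta/24\le d\le\theta/4$.

**Proof of Proposition 4.1.** By discarding points, we may assume that $m=2r\le n$. Attach to each point $Y_j$ a coin with success probability $Y_j$. Given $\hat Q$, the number of successes is $\mathrm{Bin}(m,\hat p)$, where $\hat p=\int\hat Q$. For a real sample it is $\mathrm{Bin}(m,p)$, where $p$ is the mean of $\pi$. Coupling the coins makes the expected absolute difference between the two counts at most $m\gamma$.

Let $\Phi(q)=\mathbb E|\mathrm{Bin}(m,q)-r|$. It follows that $\mathbb E\Phi(\hat p)-\Phi(p)\le m\gamma$ and $|\mathbb E\hat p-p|\le\gamma$. Since $|\Phi'|\le m$,
$$
\mathbb E\big[\Phi(\hat p)-\Phi(p)-\Phi'(p)(\hat p-p)\big]\le2m\gamma. \tag{4}
$$
Differentiating the Bernstein polynomial $\Phi$ twice gives
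$$
\Phi''(q)=2m(m-1)\binom{m-2}{r-1}(q(1-q))^{r-1}.
$$
This is nonnegative on $[0,1]$. It is $\gtrsim m^{3/2}$ when $|q-1/2|\le d$, because $d\le1/(4\sqrt m)$.

We have $\mathrm{KL}(\pi_+\|\pi_-)=2\theta d$, so Pinsker's inequality gives $\mathrm{TV}(\pi_+^{\otimes n},\pi_-^{\otimes n})\le1/2$. Under one of the two densities, $1/2$ thus lies between $p$ and $\hat p$ with probability at least $1/4$. The bracket in (4) is always nonnegative, and on this event it is $\gtrsim m^{3/2}d^2$. Hence $\gamma\gtrsim\sqrt m/n$. ∎

**Proof of Proposition 4.2.** By discarding points, we may assume that $m\le2n$. Let $s$ be a uniform sign, and let $X'_1,X'_2,\dots$ be i.i.d. from $\pi_s$ given $s$. With $L_j=\theta\sum_{i\le j}(X_i'-1/2)$, the posterior mean of $s$ after $j$ observations is $\tanh L_j$. The Bayes risks $r_j=\mathbb E(s-\tanh L_j)^2$ therefore satisfy
$$
r_j-r_{j+1}=\mathbb E(\tanh L_{j+1}-\tanh L_j)^2 .
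$$
For $j\le2n$, we have $\mathbb EL_j^2\le\theta^2j/4+\theta^4j^2/16\le1/2$. So $|L_j|\le1$ with probability at least $1/2$. The derivative of $\tanh$ is bounded below on $[-2,2]$, and $\pi_\pm\ge1/2$. Thus $r_j-r_{j+1}\gtrsim\theta^2$.

The function $\phi(y)=\tanh(\theta\sum_{j\le m}(y_j-1/2))$ is $\theta m$-Lipschitz in sup-norm. Since $Y$ is computed from $n$ observations,
$$
r_n\le\mathbb E(s-\phi(Y))^2\le r_m+4\theta m\gamma .
$$
Consequently $\gamma\gtrsim\theta(m-n)/m\asymp n^{-1/2}-m^{-1/2}$. ∎

## H Proof of Theorem 4.3

Cut $[0,1]$ into $K$ blocks of length $w=1/K$. For $s\in\{\pm1\}^K$, let $\pi_s$ equal $1+\eta s_B$ on the left half of block $B$, and $1-\eta s_B$ on its right half. A half-block is *heavy* if its density is $1+\eta$, and *light* otherwise. Draw $s$ uniformly.

Flipping one sign moves $\pi_s$ by $\eta w$ in total variation. By Lemma 2.3 and Bayes' formula,
$$
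\text{given $Y$ and all the other signs, the odds of $s_B=1$ lie in }[e^{-2N\eta w},e^{2N\eta w}]. \tag{5}
$$
Letting $K\to\infty$, a generated point falls in a heavy half with probability tending to $1/2$, instead of $(1+\eta)/2$. This justifies the claim about total variation in Section 1.1.

**Step 1: one point.** Take $m=1$ and $K=\lceil4N\rceil$. Let $\psi_s(y)$ be the distance from $y$ to the nearest endpoint of a half-block, with sign $+$ on heavy halves and $-$ on light ones. This function is 1-Lipschitz and bounded by $w/4$, and $\int\psi_s\pi_s=\eta w/8$.

By (5), $|\mathbb E[s_B\mid Y]|\le\tanh(N\eta w)\le\eta/4$. Hence $\mathbb E\psi_s(Y)\le\eta w/16$, and $\gamma\ge\eta w/16$. By monotonicity,
$$
R(n,m,\epsilon)\gtrsim1/N\quad\text{for every }m. \tag{6}
$$

**Step 2: parameters.** By monotonicity, it suffices to treat $m\le N$. Set
$$
k=\Big\lfloor\frac{c_1\ln N}{\ln(e+N/m)}\Big\rfloor,\qquad c_1=\frac1{2(1+\ln(32/\eta))} .
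$$
By (6), we may assume that $k$ exceeds a large constant. Then $N$ is large, and $m\ge\sqrt N\ge\ln N\ge k$. Take $K=\lceil4N/(\eta k)\rceil$, so that
$$
K\ge\sqrt N,\qquad\frac{\eta k}{8N}\le w\le\frac{\eta k}{4N}.
$$
Let $p=(1-\eta)w/2$ be the mass of a light half, and let $u(j)=K\binom jkp^k$. Then
$$
u(2k)\le2(2w)^{k-1}\le\frac1{10},\qquad u(m)\ge K\Big(\frac{mp}k\Big)^k\ge K\Big(\frac{\eta m}{32N}\Big)^k\ge1 ,
$$
where the last inequality follows from the choice of $c_1$. For $j\ge2k$, we have $1\le u(j+1)/u(j)\le2$. There is therefore an integer $m'\in[2k,m]$ with
$$
1/20\le u(m')\le1/10 .
$$
From now on, $Y$ denotes the first $m'$ output points.

**Step 3: clusters of a real sample.** Fix $s$, and let $X'\sim\pi_s^{\otimes m'}$. Set $\gamma_0=\eta w/16$. For a half-block $H$, let $H^{(1)}$ and $H^{(2)}$ be obtained by removing lengths $\gamma_0$ and $2\gamma_0$, respectively, from each end.

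By a union bound, the probability that some light half contains at least $k$ points of $X'$ is at most $u(m')\le1/10$.

If $H$ is heavy, then $H^{(2)}$ has mass $\frac w2(1+\eta)(1-\eta/2)\ge\frac w2$. Let $V$ count the heavy halves $H$ for which $H^{(2)}$ contains at least $k$ points of $X'$. Since $m'w\le Nw\le\eta k/4$,
$$
\mathbb EV\ge K\binom{m'}k\Big(\frac w2\Big)^k\Big(1-\frac w2\Big)^{m'}\ge u(m')(1-\eta)^{-k}e^{-m'w}\ge\frac{e^{3\eta k/4}}{20}.
$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}V\le\mathbb EV$. For $k$ large, Chebyshev's inequality shows that $V\ge r:=e^{3\eta k/4}/40$ with probability at least $9/10$.

**Step 4: contradiction.** Say that $H$ is *marked* if $H^{(1)}$ contains at least $k$ points of $Y$. The marks depend on $Y$ alone. Let $\mathcal G$ be the event that at least $r$ half-blocks are marked and that every marked half-block is heavy.

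Suppose that $\gamma\le\gamma_0/10$. For each $s$, couple $Y$ and $X'$ optimally. Then $\|Y-X'\|_\infty\le\gamma_0$ with probability at least $9/10$. On this event, every half-block counted by $V$ is marked, and every marked half-block contains at least $k$ points of $X'$. Step 3 thus gives $\mathbb P(\mathcal G)\ge7/10$.

On the other hand, given $Y$, the event $\mathcal G$ is either impossible or prescribes the values of at least $r$ distinct signs. Reveal these signs one at a time. We have $2N\eta w\le\eta k/4$. By (5), each sign therefore takes its prescribed value with conditional probability at most $1-\frac12e^{-\eta k/4}$. Hence
$$
\mathbb P(\mathcal G)\le\exp\Big(-\frac r2e^{-\eta k/4}\Big)=\exp\Big(-\frac{e^{\eta k/2}}{80}\Big)<\frac7{10}
$$
for $k$ large. This contradiction shows that $\gamma>\gamma_0/10\gtrsim k/N$. ∎

## I Proofs of Proposition 4.4 and Remark 4.6

**Proof of Proposition 4.4.** Let $T=\lfloor\min\{m/N,N\}\rfloor$. By (6), we may assume that $T$ exceeds a large constant. Set $t_i=i/(2N)$ and $I_i=(t_{i-1},t_i]$ for $i\le T$, so that $t_T\le1/2$. For $x\in\{0,1\}^T$, define
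$$
\pi_x=1+\eta\sum_ix_i\big(\mathbf 1_{I_i}-\mathbf 1_{I_i+1/2}\big)\in\mathcal P. \tag{7}
$$
Its CDF $F$ satisfies $F(t_i)=t_i+\frac\eta{2N}\sum_{j\le i}x_j$.

Let $M(x)$ draw $n$ observations from $\pi_x$, run the generator, and return
$$
M(x)_i=\frac{2N}\eta\big(F_Y(t_i)-t_i\big),
$$
where $F_Y$ is the empirical CDF of $Y$. Changing one bit moves $\pi_x$ by $\eta/(2N)$ in total variation. By Lemma 2.3, $M$ is $1$-DP.

Couple $Y$ optimally with $X'\sim\pi_x^{\otimes m}$. With $D$ computed from $X'$,
$$
|F_Y(t_i)-F_{X'}(t_i)|\le\beta\|Y-X'\|_\infty+D(t_i).
$$
Lemma 3.1 gives $\mathbb E\max_iD(t_i)\lesssim T/m\le1/N$.

The process $(F_{X'}(t)-F(t))/(1-F(t))$ is a martingale in $t$, and $F(t_T)\le3/4$. By Doob's inequality,
$$
\mathbb E\max_i|F_{X'}(t_i)-F(t_i)|\lesssim\sqrt{t_T/m}\le1/N .
$$
The expected error of $M$ is therefore at most $C(N\gamma+1)$ for every $x$. Fact 2.2 gives $N\gamma\gtrsim\ln^2T$. ∎

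**Proof of Remark 4.6.** Let $p_j=j/(2m)$. Use (7) with $T=m$ and $I_j=(p_{j-1},\,p_{j-1}+\frac1{2N}]$. Since $(\eta m+1)/(2N)\le1/(2m)$, the quantile of order $p_j$ lies between the right end of $I_j$ and $p_j$. Hence
$$
F_{\pi_x}^{-1}(p_j)=p_j-\frac\eta{2N}\sum_{i\le j}x_i .
$$
For an $\epsilon$-DP estimator $q$, the vector $\big(\frac{2N}\eta(p_j-q_j)\big)_j$ is a $1$-DP estimate of the prefix sums of $x$, by Lemma 2.3. Fact 2.2 gives the claim. ∎
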